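\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{\bf An Entropy Threshold for Goodness-of-fit via Critical Simplex Counts\\ in Dense Random Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

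\begin{document}
\maketitle

\begin{abstract}
Critical simplex counts of the lexicographical matching have been proposed as a statistic for detecting geometry in a simplicial complex, with the multi-parameter complex $\X(n,\pp)$ as null model. For almost every fixed $\pp$, we determine whether any test based on these counts in dimensions $1,\dots,d$ can be consistent. The alternatives are soft random geometric complexes with non-degenerate analytic kernels. The answer depends on how the entropy of a Poisson variable with mean $1/p_1$ compares with an explicit number $\chi(\pp)$. If the entropy is smaller, one sequence of tests is consistent against all these alternatives. If it is larger then, outside a Lebesgue null set of parameters, no sequence of tests is consistent against any one of them, and there are fixed alternatives against which the power barely exceeds the level. The reason is that the limit law of the counts behaves like a Bernoulli convolution, and passes from singular to absolutely continuous at the threshold.
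\end{abstract}

\section{Introduction}

Homology computations often begin with an acyclic partial matching, so the numbers of critical simplices are available at almost no cost. Tem\v{c}inas, Nanda and Reinert \cite{TNR} proposed using these numbers, for the lexicographical matching, to test whether an observed complex comes from the multi-parameter model $\X(n,\pp)$ of \cite{CF}. In this model a $k$-simplex whose boundary is present is filled in with probability $p_k$. They work in the dense regime, where the $p_k\in(0,1)$ do not depend on $n$. Their simulations show that a chi-square test on the counts often rejects when the complex has latent geometry, and they suggest several refinements of that test.

In this paper we ask how much any test based on these counts can achieve. There are two questions:
\begin{enumerate}
\item can the two error probabilities be made to vanish as $n\to\infty$; and
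\item does the null distribution of the normalised counts have a density in the limit?
\end{enumerate}
For almost every $\pp$ the two questions have opposite answers, and both are decided by one explicit inequality.

\subsection*{Main results}

Fix $d\ge1$. Let $T=(T_1,\dots,T_d)$, where $T_k$ is the number of critical $k$-simplices. Its null distribution depends only on $\pp=(p_1,\dots,p_{d+1})\in(0,1)^{d+1}$. Write $H(\nu)$ for the Shannon entropy of the Poisson distribution with mean $\nu$, and set
\begin{equation}\label{eq:lambda}
\lambda_k=1-p_1^{k}\prod_{i=2}^{k+1}p_i^{\binom{k+1}{i}},\qquad \chi=\chi(\pp)=\sum_{k=1}^d\ln\frac1{\lambda_k}.
\end{equation}
Theorem \ref{thm:cited} supplies a Lebesgue null set $\mathcal E_d\subset(0,1)^d$, which has Hausdorff dimension zero when $d=1$. We call $\pp$
\begin{itemize}
\item \textbf{smooth} if $H(1/p_1)>\chi$ and $(\lambda_1,\dots,\lambda_d)\notin\mathcal E_d$;
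\item \textbf{rough} if $H(1/p_1)<\chi$, or if some $1/\lambda_k$ is a Pisot number.
\end{itemize}
A Pisot number is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. Almost every $\pp$ is smooth or rough. Indeed, for fixed $p_1$ the map $(p_2,\dots,p_{d+1})\mapsto(\lambda_1,\dots,\lambda_d)$ is a triangular diffeomorphism onto its image, and $\chi$ is strictly increasing in $p_{d+1}$.

The alternatives are soft random geometric complexes $\X(n,\phi)$. Their vertices are uniform points of a cube, and the filling probabilities are given by a kernel $\phi$ of real analytic functions with values in $(0,1)$. We impose a non-degeneracy condition (Definition \ref{def:nondeg}). It holds, for example, whenever the geometry enters only through the edges or only through the triangles.

\begin{theorem}\label{thm:test}
Consider tests of the null hypothesis $\X(n,\pp)$ that use the observed complex only through $T$.
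\begin{enumerate}
\item Let $\pp$ be smooth. For every non-degenerate kernel $\phi$, the smallest possible sum of the two error probabilities against $\X(n,\phi)$ converges to a strictly positive limit. Moreover, for every $\varepsilon>0$ there is a non-degenerate kernel for which this limit exceeds $1-\varepsilon$.
\item Let $\pp$ be rough. There is a sequence of tests, depending only on $\pp$, whose level tends to $0$ and whose power tends to $1$ against every non-degenerate kernel.
\end{enumerate}
\end{theorem}

The lower bound in the first part applies even to tests that know both $\pp$ and $\phi$, and even when the two models have different edge densities. It covers a large range of parameters. On $(0,3/4]^{d+1}$ we have $\chi<1.05$ and $H(1/p_1)>H(1)>1.30$, so almost every point of this cube is smooth, whatever $d$ is. On the other hand, $\pp$ is rough if $p_1,p_2\ge0.9$. It is also rough if $p_1p_2=1/2$, since $2$ is a Pisot number. Hence an exceptional set cannot be avoided.

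Theorem \ref{thm:test} rests on the following description of the counts. Put $\widehat T=(T_k/\binom nk)_{k\le d}$. By Lemma \ref{lem:limit}, $\widehat T$ has a limit law, which we denote by $\mu_\pp$ under the null and by $\mu_\phi$ under the alternative. Let $U$ be an independent uniform point of $[0,1)^d$ and put $T^\sharp=((T_k+U_k)/\binom nk)_{k\le d}$.

\begin{theorem}\label{thm:law}
Let $\pp\in(0,1)^{d+1}$ and let $\phi$ be a kernel.
\begin{enumerate}
\item If $\pp$ is rough, then $\mu_\pp$ is singular with respect to Lebesgue measure on $\RR^d$.
\item If $\pp$ is smooth, then $\mu_\pp$ is absolutely continuous.
\item If $\phi$ is non-degenerate, then $\mu_\phi$ is absolutely continuous.
\item In cases 2 and 3, the law of $T^\sharp$ converges to the limit law in total variation.
\end{enumerate}
\end{theorem}

The set $\mathcal E_d$ is not explicit, so we do not certify any particular parameter, such as $(\frac12,\dots,\frac12)$, as smooth. The simulations of \cite{TNR} use step functions as kernels, and our theorems concern analytic ones. Throughout, $\pp$ is treated as known.

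\subsection*{Related work}

Expected numbers of critical simplices for lexicographical matchings were studied in \cite{Kahle,BR}, and their distribution in \cite{TNR0,TNR}. The last two preprints state a normal approximation for $T$, which does not hold in our regime; see Remark \ref{rem:normal}. Count statistics are also used to detect geometry in random graphs \cite{BDER}. We know of no earlier consistency theorem or lower bound for tests based on critical simplices.

The law $\mu_\pp$ is a relative of the Bernoulli convolutions. The two classical sources of singularity for such laws are Pisot numbers \cite{Erdos} and small entropy \cite{Garsia}; see \cite{Watanabe,LS} for related series with unbounded independent digits. Shmerkin \cite{Shmerkin} proved absolute continuity by splitting a measure into a factor with Fourier decay and a factor of full dimension, the latter coming from Hochman's work \cite{Hochman}. We follow this scheme in $\RR^d$ using theorems of Rapaport \cite{Rapaport} and Solomyak \cite{Solomyak}, a combination suggested in \cite[Remark 1.10]{Rapaport}. Those theorems require bounded i.i.d.\ digits. Ours are unbounded, dependent and non-stationary, and Lemmas \ref{lem:poisson} and \ref{lem:frostman} deal with this.

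Local limit theorems for joint subgraph counts are proved in \cite{SSZ}. Obtaining a local theorem from insensitivity to small shifts is a known strategy, see \cite{RR,BPST}. Here the limit is not Gaussian, and its density is only known to be integrable. The use of finitely many partial derivatives in Proposition \ref{prop:alt} is in the spirit of the stratification method \cite{DLS}.

\subsection*{Organisation and notation}

Section \ref{sec:prelim} defines the models and identifies the limit of $\widehat T$. Section \ref{sec:gof} deduces Theorem \ref{thm:test} from Theorem \ref{thm:law} and Proposition \ref{prop:positive}. Section \ref{sec:tools} collects probabilistic tools. Section \ref{sec:null} proves parts 1 and 2 of Theorem \ref{thm:law}, and Section \ref{sec:counts} proves parts 3 and 4. One longer proof is placed in Appendix \ref{app}.

We write $[n]=\{1,\dots,n\}$, $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x\in\RR$ to $\ZZ$. The total variation distance $\dtv$ takes values in $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line. Since $0<\lambda_1<\dots<\lambda_d<1$, the matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ is a contraction. We put
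\[
v_j=(\lambda_1^j,\dots,\lambda_d^j),\qquad V(\ww)=\sum_{j\ge0}w_jv_j
\]
for a finite or bounded sequence $\ww=(w_0,w_1,\dots)$. A \textbf{$J$-box} is a translate of $\Lambda^J[0,1]^d$. It has volume $e^{-\chi J}$.

\section{Topological preliminaries}\label{sec:prelim}

\subsection{First definitions}

\begin{definition}
Let $\Omega=[0,1]^r$ for some $r\ge1$. A \textbf{kernel} is a tuple $\phi=(\phi_1,\dots,\phi_{d+1})$ of symmetric functions $\phi_i:\Omega^{i+1}\to(0,1)$, each real analytic on a neighbourhood of its domain. Take independent uniform points $x_1,x_2,\ldots\in\Omega$, and independent uniform variables $\omega_\alpha\in[0,1]$ indexed by the sets $\alpha$ of positive integers with $2\le|\alpha|\le d+2$. Let $\xi_\alpha$ be the indicator of $\omega_\alpha\le\phi_{|\alpha|-1}((x_i)_{i\in\alpha})$. A set $\alpha\subseteq[n]$ is a simplex of $\X(n,\phi)$ if $\xi_\beta=1$ for all $\beta\subseteq\alpha$ with $|\beta|\ge2$.
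\end{definition}

This is the $(d+1)$-skeleton of the model in \cite[Section 3.2]{TNR}, and $T$ depends only on this skeleton. The constant kernel $\phi_i\equiv p_i$ gives $\X(n,\pp)$.

Let $\Phi_k$ be the probability that $k+1$ given points span a simplex. It is the product of the kernel over all faces, and $\Phi_0=1$. For $z,x\in\Omega$, $y\in\Omega^k$ and $k\in[d]$ put
\[
u_k(z,x,y)=\frac{\Phi_{k+1}(z,x,y)}{\phi_1(z,x)\,\Phi_k(x,y)},\qquad f_k=1-u_k.
\]
Thus $u_k$ is the probability that $z$ extends the simplex $(x,y)$, given that $z$ is adjacent to $x$. For the constant kernel, $f_k\equiv\lambda_k$.

Fix $\kappa>0$ with $\Phi_{d+1}\ge\kappa$ and $\phi_i\le1-\kappa$ for all $i$. Then $u_k,f_k\in[\kappa,1-\kappa]$. Adding a point $y'$ adds at least one factor to $u_k$, so $u_{k+1}\le u_k-\kappa^2$. Hence
\begin{equation}\label{eq:dom}
f_{k+1}(z,x,(y,y'))\ge(1+\kappa^2)f_k(z,x,y)\qquad(k<d).
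\end{equation}

\begin{definition}\label{def:nondeg}
A kernel is \textbf{non-degenerate} if, for every $k\in[d]$, the function $u_k(z,x,y)$ is non-constant in $z$ for some $(x,y)$.
\end{definition}

\begin{example}
If $\phi_1$ is the only non-constant function, then $u_k$ is a multiple of $\prod_{i\le k}\phi_1(z,y_i)$. Taking the $y_i$ equal shows that $\phi$ is non-degenerate. The same conclusion holds if $\phi_2$ is the only non-constant function. Otherwise some $\Phi_{k+1}$ would not depend on its first argument, and so would be constant by symmetry. But up to an additive constant, $\ln\Phi_{k+1}$ is a $U$-statistic with the non-constant kernel $\ln\phi_2$, and it has positive variance. These are the analytic counterparts of the edge and triangle models of \cite{TNR}.
\end{example}

\subsection{Discrete Morse theory}

The \textbf{lexicographical matching} pairs a simplex $t$ with $t\cup\{i\}$, where $i$ is the least vertex below $\min t$ for which this set is a simplex, whenever there is such a vertex. Unpaired simplices are \textbf{critical}. For a $k$-set $s$ and $a<\min s$, define two indicators:
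\begin{itemize}
\item $I^+(a,s)=1$ if $s\cup\{a\}$ is a simplex and no $s\cup\{a,i\}$ with $i<a$ is one;
\item $I^-(a,s)=1$ if $s\cup\{a\}$ is a simplex and no $s\cup\{i\}$ with $i<a$ is one.
\end{itemize}
The first says that $s\cup\{a\}$ is not paired with a coface, and the second that it is paired with $s$. So, as in \cite{TNR}, $I=I^+-I^-$ is the indicator that $s\cup\{a\}$ is critical.

Let $B_a=\{i<a:\xi_{\{i,a\}}=1\}$ and $D_a=|B_a|$. Let $\F_A$ be the $\sigma$-field generated by the positions of the first $A$ vertices and the edges between them. Define $G_a,L\in\RR^d$ by
\begin{equation}\label{eq:L}
G_{a,k}=\int_{\Omega^k}\Phi_k(x_a,y)\prod_{i\in B_a}f_k(x_i,x_a,y)\,dy,\qquad L_k=\sum_{a\ge1}G_{a,k}-\int_{\Omega^k}\Phi_{k-1}.
\end{equation}
The measure $\mu_\phi$ is the law of $L$. Under the null the $\Phi_k$ are constants, and
\begin{equation}\label{eq:Y}
L_k=\Phi_kY_k-\Phi_{k-1},\qquad Y=\sum_{a\ge1}v_{D_a},\qquad D_a\sim\mathrm{Binomial}(a-1,p_1)\text{ independent}.
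\end{equation}

\begin{lemma}\label{lem:limit}
Let $\phi$ be any kernel and $m=\lceil\ln^2n\rceil$. For $a\le m$ let $R_{a,k}$ be the average of $I(a,s)-\EE[I(a,s)\mid\F_m]$ over the $k$-sets $s\subseteq[n]\setminus[m]$. Then
\[
\EE|R_a|\le Cn^{-1/2}(1-\kappa)^{a/2},\qquad \EE\Big|\widehat T-L-\sum_{a\le m}R_a\Big|\le\frac{Cm}{n}.
\]
In particular, $\EE|\widehat T-L|=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Given the positions and that $s\cup\{a\}$ is a simplex, the vertices $i<a$ extend it independently, each with probability at least $\kappa$. Thus $I$, $I^+$ and $I^-$ have mean at most $(1-\kappa)^{a-1}$.

For $a\le m<\min s$ we have $\EE[I^+(a,s)\mid\F_m]=G_{a,k}$. With $q_i(y)=\Phi_k(x_i,y)/\Phi_{k-1}(y)\ge\kappa$ we also have
\[
\EE[I^-(a,s)\mid\F_m]=\int\Phi_{k-1}(y)\,q_a(y)\prod_{i<a}(1-q_i(y))\,dy.
\]
The sum of these integrals over all $a\ge1$ telescopes to $\int\Phi_{k-1}$. In $\widehat T$ and in these two series, the terms with $a>m$ have total mean $O((1-\kappa)^m)$. A proportion $O(m/n)$ of the $k$-sets meets $[m]$. This gives the second bound.

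Given $\F_m$, the variables $I(a,s)$ and $I(a,s')$ are independent when $s,s'\subseteq[n]\setminus[m]$ are disjoint. A proportion $O(1/n)$ of the pairs intersects, so $\EE R_{a,k}^2\le Cn^{-1}(1-\kappa)^{a}$.
\end{proof}

\begin{remark}\label{rem:normal}
Under the null, $L_k$ is non-negative and non-constant. By convergence of types, no standardisation of $T_k$ is asymptotically normal. This contradicts Theorem 1.2(2) in the September 2023 version of \cite{TNR} when $p_1<1$. The proof there uses a bound $O(n^{j-1})$ for the number of $j$-simplices that meet a given simplex and have a given least vertex. That bound fails when the least vertex belongs to the given simplex. We do not use that theorem. Non-normality by itself does not decide whether consistent tests exist, as Theorem \ref{thm:test} shows.
\end{remark}

\section{Goodness-of-fit}\label{sec:gof}

\subsection{Overlap of the limit laws}

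Let $o$ be the centre of $\Omega$. Let $\mathcal C_\phi$ be the convex cone generated by the vectors $g^{(m)}$, $m\ge0$, where
\[
g^{(m)}_k=\int\Phi_k(o,y)f_k(o,o,y)^m\,dy.
\]
For the constant kernel we write $\mathcal C_\pp$; then $g_k^{(m)}=\Phi_k\lambda_k^m$. Proposition \ref{prop:positive} will show that, for smooth $\pp$, the density of $\mu_\pp$ is positive almost everywhere on a translate of $\mathcal C_\pp$.

\begin{lemma}\label{lem:overlap}
For every kernel $\phi$, the measure $\mu_\phi$ gives positive mass to every translate of $\mathcal C_\pp$.
\end{lemma}

\begin{proof}
We first show by induction on $l$ that the projections of $\mathcal C_\phi$ and $\mathcal C_\pp$ to the first $l$ coordinates have a common interior point. This is clear for $l=1$. By \eqref{eq:dom}, $g^{(m)}_k/g^{(m)}_{k+1}\to0$ as $m\to\infty$. So the closure of each projection to $\RR^l$ contains the $l$-th basis vector. If $y$ is a common interior point in $\RR^{l-1}$, it follows that $(y,t)$ is interior to both closures for large $t$. A convex set and its closure have the same interior, which completes the induction.

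After a small perturbation and a rescaling, we obtain an interior point $g=\sum_{m\le M}w_mg^{(m)}$ of $\mathcal C_\pp$ with non-negative integers $w_m$. Fix an integer $t\ge1$ and let $A=M+t\sum_mw_m$. With positive probability, exactly $tw_m$ of the vertices $a\in[A]\setminus[M]$ have $D_a=m$ for each $m$, and $x_1,\dots,x_A$ are so close to $o$ that $|\sum_{M<a\le A}G_a-tg|\le1$.

For $a>A$ we have $\EE[G_{a,k}\mid\F_A]\le(1-\kappa)^{a-1}$. By Markov's inequality, $\PP(|L-tg|\le C)>0$ for a constant $C$ independent of $t$. For large $t$, the ball of radius $C$ about $tg$ lies in the given translate of $\mathcal C_\pp$.
\end{proof}

\subsection{Alternatives that the counts barely detect}

Take $\Omega=[0,1]^d$ and write $z^{(k)}$ for the $k$-th coordinate of $z$. For small $t\ge0$ define
\[
\phi_1^t\equiv p_1,\qquad \phi^t_{k+1}(z_0,\dots,z_{k+1})=p_{k+1}+t\sum_{i=0}^{k+1}\big(z_i^{(k)}-\tfrac12\big)\quad(k\in[d]).
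\]
For $t>0$ each $u_k$ is strictly increasing in $z^{(1)}$, so $\phi^t$ is non-degenerate. This alternative is easy to detect from the whole complex: the number of $2$-simplices at vertex $i$, divided by $\binom n2$, tends to $p_1^3(p_2+t(x_i^{(1)}-\frac12))$.

\begin{lemma}\label{lem:example}
If $\mu_\pp$ is absolutely continuous, then $\dtv(\mu_{\phi^t},\mu_\pp)\to0$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Use the same positions and edges for all $t$, and write the vector \eqref{eq:L} as $L^t=L^0+tW_t$. Let $\mathcal G$ be generated by the edges and by $x_2,x_3,\dots$. Then $L^0$ is $\mathcal G$-measurable. Almost surely $D_a\ge\kappa a/2$ for large $a$, so the series for $L^t$ can be differentiated termwise in $(t,x_1)$ any number of times. Thus, as a function of $x_1$, the vector $W_t$ converges in $C^1$ to $W_0=\partial_tL^t|_{t=0}$.

The map $x_1\mapsto W_0$ is affine. Its matrix is triangular, because $L_k^t$ involves only the first $k$ coordinates of the points. Its $k$-th diagonal entry is
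\[
-\Phi_k\,\frac{1-\lambda_k}{p_{k+1}}\sum_{a:\,1\in B_a}\lambda_k^{D_a-1},
\]
which is almost surely non-zero. By change of variables, the conditional law of $W_t$ given $\mathcal G$ converges in total variation to that of $W_0$, which has a density. Hence $\dtv(L^t,L^0+tW_0)\to0$.

The conditional density of $W_0$ is a random element of the separable space $L^1(\RR^d)$. For any $\varepsilon>0$ it is within mean $L^1$-distance $\varepsilon$ of a random density that is measurable with respect to a finite $\sigma$-field $\F\subset\mathcal G$. Given $\mathcal G$, sample $W'$ from the latter density. Then $\dtv(L^0+tW_0,L^0+tW')\le\varepsilon$ for all $t$. Given $\F$, the vector $L^0$ has a density and is independent of $W'$. So $\dtv(L^0+tW',L^0)\to0$ by Lemma \ref{lem:tv}(1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

Let $\pp$ be smooth. The smallest sum of error probabilities equals one minus the total variation distance between the two laws of $T$. Replacing $T$ by $T^\sharp$ does not change that distance. By Theorem \ref{thm:law}(4), the smallest sum therefore tends to
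\[
1-\dtv(\mu_\pp,\mu_\phi).
\]
By Lemma \ref{lem:overlap} and Proposition \ref{prop:positive}, the densities of $\mu_\pp$ and $\mu_\phi$ are both positive on a set of positive measure. So the limit is positive. Lemma \ref{lem:example} gives the remaining claim of part 1.

Let $\pp$ be rough. By Theorem \ref{thm:law}(1) there are compact Lebesgue null sets $K_l$ with $\mu_\pp(K_l)\to1$. Let $l(n)\to\infty$ so slowly that the volume of the $2n^{-1/4}$-neighbourhood of $K_{l(n)}$ tends to zero. Reject the null when $\widehat T$ is at distance more than $n^{-1/4}$ from $K_{l(n)}$.

For every kernel, Lemma \ref{lem:limit} gives $\PP(|\widehat T-L|>n^{-1/4})\to0$. So the level tends to zero. Under a non-degenerate kernel, the probability of acceptance is at most $o(1)$ plus the $\mu_\phi$-measure of the $2n^{-1/4}$-neighbourhood. This tends to zero because $\mu_\phi$ is absolutely continuous. \qed

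\section{Probabilistic tools}\label{sec:tools}

\subsection{Self-affine measures}

\begin{theorem}[Hochman, Rapaport, Solomyak]\label{thm:cited}
There is a Lebesgue null set $\mathcal E_d\subset(0,1)^d$, of Hausdorff dimension zero if $d=1$, with the following properties. Suppose that $\lambda_1<\dots<\lambda_d$ and $(\lambda_1,\dots,\lambda_d)\notin\mathcal E_d$. Let $\sigma$ be the law of $V(\ww)$, where the $w_j$ are i.i.d., non-constant, and take values in a finite set $\{0,\dots,R\}$.
\begin{enumerate}
\item There is $\alpha>0$ with $|\widehat\sigma(t)|=O(|t|^{-\alpha})$.
\item If the entropy of $w_0$ exceeds $\chi$, then $\ln\sigma(B(x,\rho))/\ln\rho\to d$ as $\rho\to0$, for $\sigma$-almost every $x$.
\end{enumerate}
\end{theorem}

Part 1 is \cite[Theorem 1.2]{Solomyak}; for $d=1$ it is the Erd\H{o}s--Kahane bound \cite[Proposition 2.3]{Shmerkin}. Part 2 is \cite[Theorem 1.7]{Rapaport}, which assumes that each system $\{x\mapsto\lambda_kx+w\}_{0\le w\le R}$ is exponentially separated. For each $R$ this holds for all $\lambda_k$ outside a set of dimension zero, by \cite[Theorem 1.8 and its proof]{Hochman}; compare \cite[Corollary 1.9]{Rapaport}.

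\subsection{Comparison with Poisson digits}

In this subsection and in Section \ref{sec:null} we work under the null and write $p=p_1$. For a set $\A$ of positive integers put $Y_\A=\sum_{a\in\A}v_{D_a}$.

The number $p\,\PP(D_a=j)$ is the probability that the $(j+1)$-th success in Bernoulli$(p)$ trials occurs at trial $a$. That time is a sum of $j+1$ independent geometric variables. As $j\to\infty$ it becomes equidistributed modulo any $M$, and its largest atom tends to zero. Hence, for every residue $b$,
\begin{equation}\label{eq:renewal}
\sum_{a}\PP(D_a=j)=\frac1p,\qquad \sum_{a\equiv b\ (\mathrm{mod}\ M)}\PP(D_a=j)\to\frac1{Mp},\qquad \sup_a\PP(D_a=j)\to0.
\end{equation}
For $0\le j<a$ we also have
\begin{equation}\label{eq:ratio}
\frac{\PP(D_a=j+1)}{\PP(D_a=j)}=1+\frac{ap-j-1}{(j+1)(1-p)}.
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $\A$ be a union of residue classes modulo $M$, of density $p\nu>0$. Put $N_j=|\{a\in\A:D_a=j\}|$ and $\mathbf N_J=(N_0,\dots,N_{J-1})$. Let $\pi_J$ be the law of $J$ independent Poisson$(\nu)$ variables. There are events $E_J$ determined by $(D_a)_{a\in\A}$, with $\sum_J\PP(E_J^c)<\infty$, such that
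\begin{enumerate}
\item on $E_J$ we have $Y_\A\in V(\mathbf N_J)+\Lambda^J[0,J^2]^d$;
\item $\PP(E_J,\ \mathbf N_J=\ww)\le e^{o(J)}\pi_J(\ww)$ uniformly in $\ww$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $\{0,\dots,J-1\}$ into an initial segment of length $J_0\in[J^{0.9},2J^{0.9}]$ and blocks $Q$ of length $\ell=\lfloor J^{0.1}\rfloor$. Let $K_Q=\sum_{j\in Q}N_j$. Let $E_J$ be the event that the inclusion in part 1 holds and that
\begin{itemize}
\item $\sum_{j<J_0}N_j\le2J_0/p$;
\item $|K_Q-\EE K_Q|\le\ell^{2/3}$ for every block $Q$;
\item $|D_a-pa|\le J^{0.6}$ for every $a\in\A$ with $J_0\le D_a<J$.
\end{itemize}
Since $\EE N_j\le1/p$, the inclusion fails with probability $O(J^{-2})$ by Markov's inequality. The three conditions concern sums of independent indicators, and Chernoff bounds show that they fail with probability $O(e^{-J^c})$. For the third, use Hoeffding's inequality when $a\le2J/p$, and $\PP(D_a<J)\le e^{-ca}$ for larger $a$.

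Now condition on which piece contains each $D_a$, where the pieces are the initial segment, the blocks, and $[J,\infty)$. We need only consider assignments compatible with $E_J$ and with $\mathbf N_J=\ww$. If $a$ is assigned to a block $Q$, the ratio \eqref{eq:ratio} is then $1+O(J^{-0.3})$ throughout $Q$. So $\PP(D_a=j\mid D_a\in Q)\le(1+O(J^{-0.2}))/\ell$. The conditional probability of $\mathbf N_J=\ww$ is therefore at most
\[
e^{o(J)}\prod_Q\frac{K_Q!}{\ell^{K_Q}\prod_{j\in Q}w_j!}
=e^{o(J)}\prod_Q\frac{\prod_{j\in Q}\pi_1(w_j)}{\PP(\mathrm{Poisson}(\nu\ell)=K_Q)}.
\]
By \eqref{eq:renewal}, $K_Q=(1+o(1))\nu\ell$ uniformly in $Q$. By Stirling's formula each denominator on the right is $e^{-o(\ell)}$. Finally, $\sum_{j<J_0}w_j\le2J_0/p$ gives $\prod_{j<J_0}\pi_1(w_j)\ge e^{-O(J_0\ln J)}=e^{-o(J)}$.
\end{proof}

Call a sequence of sets $\mathcal W_J$ of words of length $J$ \textbf{typical} if $1-\pi_J(\mathcal W_J)$ decays exponentially. By the lemma and Borel--Cantelli, almost surely $E_J$ occurs and $\mathbf N_J\in\mathcal W_J$ for all large $J$.

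\subsection{Smoothing in total variation}

Let $Z\in\RR^d$ be independent of everything else, with independent coordinates of density $(\sin(\pi x)/\pi x)^2$. This density has an integrable derivative, and its Fourier transform vanishes outside $[-1,1]$.

\begin{lemma}\label{lem:tv}
The following hold for random vectors in $\RR^d$.
\begin{enumerate}
\item Suppose that, given a $\sigma$-field $\F$, the vector $X$ has a density and is independent of $W_n$. If $W_n\to0$ in probability, then $\dtv(X+W_n,X)\to0$.
\item For any $X,W$ and $\eta>0$, we have $\dtv(X+W+\eta Z,X+\eta Z)\le C\,\EE|W|/\eta$.
\item For $X\in\ZZ^d$ and $v\in\RR^d$, we have $\dtv(X+U+v,X+U)\le\max_w\dtv(X+w,X)$, where $w$ ranges over the integer vectors with $|w_k-v_k|<1$ for all $k$.
\end{enumerate}
Parts 2 and 3 remain true if $W,Z,U,v$ are all restricted to a subset of the coordinates.
\end{lemma}

\begin{proof}
Part 1 follows from continuity of translation in $L^1$ and bounded convergence. For part 2, condition on $(X,W)$ and use that the density of $Z$ has an integrable gradient. For part 3, the fractional part of $U+v$ is uniform, and we condition on it.
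\end{proof}

\section{The limit law under the null model}\label{sec:null}

By \eqref{eq:Y} it suffices to study the law of $Y$.

\subsection{Singularity}

\begin{proof}[Proof of Theorem \ref{thm:law}(1)]
Suppose that $H(1/p)<h<\chi$. Apply Lemma \ref{lem:poisson} with $\A$ the set of all positive integers. The sets $\mathcal W_J=\{\ww:\pi_J(\ww)\ge e^{-hJ}\}$ are typical by Cram\'er's theorem, because $\sum_w\pi_1(w)^{1/2}<\infty$. They have at most $e^{hJ}$ elements. So almost surely, for all large $J$, the vector $Y$ lies in a deterministic set of volume at most $J^{2d}e^{(h-\chi)J}$. The lower limit of these sets is Lebesgue null.

Now suppose that $\theta=1/\lambda_k$ is a Pisot number, so that $\sum_{l\in\ZZ}\|\theta^l\|<\infty$. We adapt the argument of Erd\H{o}s \cite{Erdos}. Put $z_{a,J}=1-\EE\, e(\theta^{J-D_a})$. Then
\[
|z_{a,J}|\le2\pi\sum_j\PP(D_a=j)\,\|\theta^{J-j}\|.
\]
By \eqref{eq:renewal}, $\sum_a|z_{a,J}|\le C$, and $\sup_a|z_{a,J}|\to0$ as $J\to\infty$. Thus $|\EE\, e(\theta^JY_k)|=\prod_a|1-z_{a,J}|\ge e^{-2C}$ for large $J$. By the Riemann--Lebesgue lemma, $Y$ lies in some Lebesgue null Borel set $B$ with positive probability.

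We finish with the Jessen--Wintner argument \cite{JW}. Let $\Gamma$ be the countable group generated by the $v_j$. Then $B+\Gamma$ is null, and $\{Y\in B+\Gamma\}$ is a tail event for $(D_a)$. So it has probability one.
\end{proof}

\subsection{Absolute continuity}

Let $\pp$ be smooth. Choose $M\ge3$ so large that $\nu=(1-2/M)/p$ satisfies $H(\nu)>\chi$. Let $\A_0$ and $\A_1$ be the residue classes $0$ and $1$ modulo $M$, and let $\A$ be the union of the other classes. Then $Y=Y_{\A_0}+Y_{\A_1}+Y_\A$ with independent summands. The first will provide a large support, the second Fourier decay, and the third full dimension.

\begin{lemma}\label{lem:decay}
There is $\alpha\in(0,1/2)$ with $|\EE\, e(\langle t,Y_{\A_1}\rangle)|=O(|t|^{-\alpha})$.
\end{lemma}

\begin{proof}
Put $q_{a,j}=\min\{\PP(D_a=j),\PP(D_a=j+1)\}$ and $t'=(\mathrm{Id}-\Lambda)t$. The law of $D_a$ dominates the measure $\sum_jq_{a,j}(\delta_j+\delta_{j+1})/2$. Since $|\cos\pi x|\le1-4\|x\|^2$,
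\[
|\EE\, e(\langle t,v_{D_a}\rangle)|\le1-4\sum_jq_{a,j}\|\langle t',v_j\rangle\|^2 .
\]
By \eqref{eq:ratio}, $q_{a,j}\ge\PP(D_a=j)/2$ whenever $ap\ge(j+1)(1+p)/2$. The time of the $(j+1)$-th success satisfies this inequality with probability tending to one. So \eqref{eq:renewal} gives $\sum_{a\in\A_1}q_{a,j}\ge c$ for large $j$, and
\[
|\EE\, e(\langle t,Y_{\A_1}\rangle)|\le C\exp\Big(-c\sum_j\|\langle t',v_j\rangle\|^2\Big).
\]
Let $\sigma$ be as in Theorem \ref{thm:cited}, with digits $0,1$ of probabilities $3/4,1/4$. As $|3/4+e(x)/4|\ge e^{-C\|x\|^2}$, the right side is at most $C|\widehat\sigma(t')|^{c}$. Now apply Theorem \ref{thm:cited}(1).
\end{proof}

\begin{lemma}\label{lem:frostman}
For every $\alpha>0$ there are events $F$, determined by $(D_a)_{a\in\A}$ and of probability arbitrarily close to one, such that $\PP(F,\ Y_\A\in B(x,\rho))\le C_F\,\rho^{d-\alpha}$ for all $x\in\RR^d$ and $\rho\le1$.
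\end{lemma}

\begin{proof}
Fix $\delta\in(0,\chi)$ with $5\delta\le\alpha\ln(1/\lambda_d)$. Choose $\varepsilon>0$ such that
\[
\varepsilon\ln(1/\lambda_1)<\delta,\qquad3\varepsilon\chi\le\delta,\qquad\binom{J+\lfloor\varepsilon J\rfloor}{J}\le e^{\delta J}\ \text{ for all }J.
\]
Let $w_0,w_1,\dots$ be independent Poisson$(\nu)$ variables. Write $w'_j=\min(w_j,R)$ and $w_j''=w_j-w_j'$. Take $R$ so large that $w_0'$ has entropy greater than $\chi$ and $\EE w_0''<\varepsilon$. Let $\sigma$ be the law of $V(\ww')$, and put $C_0=1+R/(1-\lambda_d)$.

\emph{One block.} By Theorem \ref{thm:cited}(2) and Egorov's theorem, there is a set $K$ with $\sigma(K)>1-\varepsilon$ and $\sigma(K\cap B(x,\rho))\le C\rho^{d-\varepsilon}$ for all $x,\rho$. Call a word of length $m$ \emph{good} if, given that $\ww'$ starts with it, $V(\ww')\in K$ has probability at least $1/2$. The initial word $\mathbf b=(w_0',\dots,w_{m-1}')$ is good with probability at least $1-2\varepsilon$.

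A translate of $\Lambda^m[0,2C_0]^d$ is covered by $O(e^{-\chi m}\lambda_1^{-md})$ balls of radius $\lambda_1^m$. Hence, for all $x$,
\begin{equation}\label{eq:block}
\PP\big(\mathbf b\text{ is good},\ V(\mathbf b)\in x+\Lambda^m[0,C_0]^d\big)\le Ce^{-\chi m}\lambda_1^{-\varepsilon m}\le e^{-(\chi-\delta)m}
\end{equation}
if $m$ is large. Fix such an $m\ge(\ln2)/\delta$.

\emph{Many blocks.} For $J=qm$, cut $(w_j')_{j<J}$ into $q$ blocks of length $m$. Let $\mathcal W_J$ consist of the words $(w_j)_{j<J}$ with at least $(1-3\varepsilon)q$ good blocks and with $\sum_{j<J}w_j''\le\varepsilon J$. These sets are typical along the multiples of $m$.

Suppose that $\sum_{j<J}w_j'v_j$ lies in a given $J$-box. The digits after the $l$-th block contribute a vector in $\Lambda^{lm}[0,C_0-1]^d$. So, given the earlier blocks, the $l$-th block $\mathbf b$ must have $V(\mathbf b)$ in a known translate of $\Lambda^m[0,C_0]^d$. Reveal the blocks in order and use \eqref{eq:block}. The probability that the sum lies in the box, and that a prescribed set of at least $(1-3\varepsilon)q$ blocks is good, is then at most $e^{-(\chi-\delta)(1-3\varepsilon)J}$.

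There are at most $2^q$ choices for the set of good blocks, and at most $e^{\delta J}$ choices for $(w_j'')_{j<J}$, each of which only translates the box. For every $J$-box $Q$ we obtain
\begin{equation}\label{eq:box}
\pi_J\{\ww\in\mathcal W_J:V(\ww)\in Q\}\le e^{-(\chi-4\delta)J}.
\end{equation}

\emph{Transfer.} Let $F$ be the event that $E_J$ occurs and $\mathbf N_J\in\mathcal W_J$ for all multiples $J\ge J_1$ of $m$. Its probability tends to one as $J_1\to\infty$. By Lemma \ref{lem:poisson} and \eqref{eq:box}, for every $J$-box $Q$,
\[
\PP(F,\ Y_\A\in Q)\le(J^2+1)^de^{o(J)}e^{-(\chi-4\delta)J}\le Ce^{-(\chi-5\delta)J}.
\]
For small $\rho$, let $J$ be the least multiple of $m$ with $\lambda_d^J\le\rho$. A ball of radius $\rho$ is covered by $O(\rho^de^{\chi J})$ $J$-boxes, and $e^{5\delta J}\le C\rho^{-\alpha}$. This proves the bound.
\end{proof}

The next proposition contains Theorem \ref{thm:law}(2).

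\begin{proposition}\label{prop:positive}
If $\pp$ is smooth, then $\mu_\pp$ has a density, and this density is positive almost everywhere on a translate of $\mathcal C_\pp$.
\end{proposition}

\begin{proof}
\emph{The density.} We argue as in \cite[Lemma 2.1]{Shmerkin}. Take $\alpha$ from Lemma \ref{lem:decay} and $F$ from the proof of Lemma \ref{lem:frostman}. The compactly supported measure $\tau=\PP(F,\ Y_\A\in\cdot)$ has finite $(d-2\alpha)$-energy. So $\int|\widehat\tau(t)|^2|t|^{-2\alpha}dt<\infty$ by \cite[Lemma 12.12]{Mattila}. The convolution of $\tau$ with the law of $Y_{\A_1}$ thus has a square integrable Fourier transform, and hence a density. Letting $\PP(F)\to1$ shows that $Y'=Y_{\A_1}+Y_\A$ has a density. So does $Y=Y'+Y_{\A_0}$.

\emph{The support of $Y_{\A_0}$.} Let $\Sigma$ be the semigroup of all vectors $V(\ww)$ with bounded non-negative integer digits, and let $v_*=\sum_jv_j$. Given such a $\ww$, list $w_j+1$ copies of each $j\ge0$ in increasing order. The $l$-th entry is at most $l-1$, so it is a possible value of $D_{lM}$. Any finite number of these values is attained with positive probability, and the mean of the rest of the series tends to zero. Hence the support of $Y_{\A_0}$ contains $v_*+\Sigma$.

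The vectors $v_0,\dots,v_{d-1}$ form a basis, by the Vandermonde determinant. Let $P$ be the parallelepiped that they span. For some $R$, the set $\Lambda^{-d}P$ is covered by the translates $P+\sum_{j<d}w_jv_j$ with integers $|w_j|\le R$. Iterating this inclusion writes every point of $P$ as $V(\ww)$ with integers $|w_j|\le R$. Thus $Rv_*+P\subseteq\Sigma$.

Being a semigroup, $\Sigma$ then contains a ball $B(y_1,\rho)$ with $\rho>\sum_j|v_j|$. Let $\mathcal C$ be the convex cone generated by the $v_j$. Rounding coefficients down shows that $y_1+\mathcal C\subseteq\Sigma+B(y_1,\rho)\subseteq\Sigma$.

\emph{Positivity.} Let $y'$ be a Lebesgue density point of the set where the density of $Y'$ is positive. Let $B\subseteq y'+v_*+y_1+\mathcal C$ have positive measure, and let $b\in B$ be a density point of $B$. The function $z\mapsto\PP(Y'+z\in B)$ is continuous. It is positive at $b-y'$, which lies in the support of $Y_{\A_0}$. Hence $\PP(Y\in B)>0$. The affine map in \eqref{eq:Y} takes translates of $\mathcal C$ to translates of $\mathcal C_\pp$.
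\end{proof}

\section{Critical simplex counts in total variation}\label{sec:counts}

\subsection{The limit law under geometric alternatives}

The case $A=0$ of the following proposition is Theorem \ref{thm:law}(3).

\begin{proposition}\label{prop:alt}
If $\phi$ is non-degenerate, then for every $A\ge0$ the conditional law of $L$ given $\F_A$ is almost surely absolutely continuous.
\end{proposition}

\begin{proof}
Let $\partial$ denote differentiation in one coordinate of one point $x_i$ with $i>A$, with all edges held fixed. Almost surely $D_a\ge\kappa a/2$ for large $a$. Since $|\partial G_a|\le C(1-\kappa)^{D_a}$, the series $\partial L=\sum_a\partial G_a$ converges uniformly in the positions. Let $E$ be the event that the vectors $\partial L$ fail to span $\RR^d$. Steps 1 and 2 show that $\PP(E)=0$.

\emph{Step 1.} Fix $\tau>0$ and $a_0\ge A$. We construct deterministic indices $a_0<i_1<a_1<\dots<i_d<a_d$ with $i_l=a_{l-1}+1$. Let $G_l^*$ be the vector $G_{a_l}$ computed with the neighbour set $(B_{a_l}\cup\{i_l\})\setminus\{i_1,\dots,i_{l-1}\}$. We claim that the indices can be chosen so that, with probability at least $1-d\tau$, there are derivatives $\partial_l$ in coordinates of $x_{i_l}$ for which the vectors $\gamma_l=\partial_lG_l^*$ are linearly independent.

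We show that the leading minors of $(\gamma_{l,k})$ can be made non-zero one after another. Suppose that the minor of order $l-1$ is non-zero, and condition on $\F_{a_{l-1}}$. Expanding along the last row, the minor of order $l$ equals $\partial_l\Psi$, where
\[
\Psi=\sum_{k\le l}c_kG^*_{l,k},
\]
the $c_k$ are known, and $c_l\ne0$. Fix a possible neighbour set. Let $B'$ be its part in $[a_{l-1}]$, and let $z_1=x_{i_l},z_2,\dots,z_m$ be the positions of its other elements. Then $\Psi$ is an analytic function of $(x_{a_l},z_1,\dots,z_m)$.

By non-degeneracy there are $x,z,z'$ with $f_l(z,x,\cdot)\not\equiv f_l(z',x,\cdot)$. Set $x_{a_l}=x$ and $z_3=\dots=z_m=z$. The mixed difference of $\Psi$ over $(z_1,z_2)\in\{z,z'\}^2$ is
\[
\sum_{k\le l}c_k\int\Phi_k(x,y)\prod_{i\in B'}f_k(x_i,x,y)\,\big(f_k(z,x,y)-f_k(z',x,y)\big)^2f_k(z,x,y)^{m-2}\,dy .
\]
For $k=l$ the integrand is positive almost everywhere, by analyticity. So the $m$-th root of that integral tends to $\beta=\max_yf_l(z,x,y)$. By \eqref{eq:dom}, the other integrals are $O(\beta^m(1+\kappa^2)^{-m})$. Hence the mixed difference is non-zero for all $B'$ and all $m\ge m_0$, where $m_0$ is finite and $\F_{a_{l-1}}$-measurable.

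For such $m$, the gradient $\nabla_{z_1}\Psi$ is a non-zero analytic function, so it vanishes only on a null set. There are finitely many neighbour sets, and the new positions are independent of $\F_{a_{l-1}}$. So, almost surely on $\{m\ge m_0\}$, some $\partial_l\Psi$ is non-zero. Choose $a_l$ so large that $m<m_0$ has probability at most $\tau$. This proves the claim.

\emph{Step 2.} Choose $a_0$ so large that some $E'\in\F_{a_0}$ has $\PP(E\triangle E')\le\tau$. Consider the $q=\binom{d+1}2$ edges $\{i_l,a_{l'}\}$ with $l\le l'$. Overwriting them with prescribed values preserves $E'$. The resulting law of positions and edges has density at most $\kappa^{-q}$ with respect to the original law. So, outside an event of probability $\tau+(2/\kappa)^q\tau$, if $E$ occurs then it occurs for all $2^q$ settings of these edges.

Delete the edges with $l<l'$, and give $\{i_l,a_l\}$ the value $\eta_l\in\{0,1\}$. Then $G_{a_{l'}}$ does not involve $x_{i_l}$ for $l'\ne l$. Thus $\partial_lL=r_l+\eta_l\gamma_l$, where $r_l$ does not depend on $\eta$. If $E$ occurs for all settings, then $\det(r_l+\eta_l\gamma_l)_{l\le d}=0$ for all $\eta\in\{0,1\}^d$. The coefficient of $\eta_1\cdots\eta_d$, which is $\det(\gamma_l)_{l\le d}$, then vanishes. By Step 1, $\PP(E)\le(1+(2/\kappa)^q+d)\tau$. Hence $\PP(E)=0$.

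\emph{Step 3.} Choose $d$ scalar coordinates of points $x_i$ with $i>A$. Regard $L$ as a function of these, with all other coordinates and all $\omega_\alpha$ held fixed. The edges may now change.

By Borel--Cantelli, almost surely $|\omega_{\{i,a\}}-\phi_1(x_i,x_a)|\ge ca^{-2}$ for the chosen $i$ and all $a\neq i$, with a random $c>0$. So a small displacement $h$ changes $B_a$ only for $a\ge c|h|^{-1/2}$, and by at most $d$ elements. These changes move $L$ by $O(e^{-c|h|^{-1/2}})=o(|h|)$. Thus the function is almost surely differentiable at the sampled point, with partial derivatives $\partial L$.

For any map from a cube in $\RR^d$ to $\RR^d$, the set where it has an invertible derivative is a countable union of sets on each of which it has a Lipschitz inverse. On that set, preimages of null sets are null. Since $\PP(E)=0$, almost surely one of the countably many choices of coordinates gives an invertible derivative. Fubini's theorem, applied conditionally on $\F_A$, completes the proof.
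\end{proof}

\subsection{Approximation theorem}

A test may use the exact integer values of the counts. The following lemma, proved in Appendix \ref{app}, rules out arithmetic structure at small scales.

\begin{lemma}\label{lem:lattice}
For every kernel, $\dtv(T+v,T)\to0$ whenever $v=v(n)\in\ZZ^d$ satisfies $v_k=o(n^{k-1/2})$ for all $k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:law}(4)]
In both cases $L$ has a density given $\F_A$, for every $A$. For non-degenerate $\phi$ this is Proposition \ref{prop:alt}. For smooth $\pp$ it follows from Proposition \ref{prop:positive}, since the positions play no role and the edges in $[A]$ have finitely many configurations.

Fix $\eta>0$ and $A$, and let $m$ and $R_a$ be as in Lemma \ref{lem:limit}. Let $\widetilde L$ be obtained from $L$ by independently resampling all $x_b$ with $b>m$ and all $\omega_\alpha$ with $\alpha\not\subseteq[m]$. Then $\EE|L-\widetilde L|=O((1-\kappa)^m)$. Given $\F_A$, the vector $\widetilde L$ has the same law as $L$, and it is independent of $W_n=\sum_{a\le A}R_a$.

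By Lemmas \ref{lem:limit} and \ref{lem:tv}(2),
\[
\dtv\big(T^\sharp+\eta n^{-1/2}Z,\ \widetilde L+W_n+\eta n^{-1/2}Z\big)\le\frac C\eta\big((1-\kappa)^{A/2}+mn^{-1/2}\big),
\]
with $C$ independent of $A$. By Lemma \ref{lem:tv}(1), the law of the second vector converges in total variation to that of $L$. Letting $n\to\infty$ and then $A\to\infty$ gives $\dtv(T^\sharp+\eta n^{-1/2}Z,L)\to0$ for every $\eta>0$.

Finally, Lemmas \ref{lem:lattice} and \ref{lem:tv}(3), applied conditionally on $Z$, give
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\dtv(T^\sharp+\eta n^{-1/2}Z,\ T^\sharp)=0.\qedhere
\]
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:lattice}}\label{app}

We prove the following statement by downward induction on $j$:
\begin{quote}
$(\mathrm S_j)$\quad $\dtv(T+v,T)\to0$ whenever $v\in\ZZ^d$ has $v_k=0$ for $k<j$ and $v_k=o(n^{k-j/2})$ for $k\ge j$.
\end{quote}
Here $(\mathrm S_{d+1})$ is trivial and $(\mathrm S_1)$ is the lemma. Assume $(\mathrm S_{j+1})$, take $v$ as in $(\mathrm S_j)$, and fix $\tau>0$. The plan is to expose everything except a family of $(j+1)$-simplices, in whose indicators $T$ is almost linear.

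\medskip\noindent\emph{Step 1: adding noise.} Let $T^\circ$ be obtained from $T$ by adding $U_k+\eta n^{(j-1)/2}\binom n{k-j}Z_k$ to each coordinate $k>j$. The coefficient of $Z_k$ is $O(\eta n^{k-(j+1)/2})$. By $(\mathrm S_{j+1})$ and Lemma \ref{lem:tv}(3), we can fix $\eta>0$ so small that, for large $n$,
\[
\dtv(T+v,T)\le\dtv(T^\circ+v,T^\circ)+\tau.
\]

\medskip\noindent\emph{Step 2: a family of step vectors.} For an integer $t\ge0$, let $\mathcal K_t$ be the compact set of vectors $(h_j,\dots,h_d)$ satisfying
\begin{equation}\label{eq:K}
h_j=\mathbf 1\{t=0\},\qquad\kappa^{t+1}\le h_k\le(1-\kappa)^t\ \ (k>j),\qquad h_k\le\kappa^{-1}(1+\kappa^2)^{-t}h_{k+1}\ \ (j<k<d).
\end{equation}
Put $\Theta=[-\frac12,\frac12]\times[-\frac1\eta,\frac1\eta]^{d-j}$. We choose integers $0=t_j<t_{j+1}<\dots<t_d$ such that any vectors $h^{(l)}\in\mathcal K_{t_l}$, $j<l\le d$, are linearly independent and satisfy $|\langle\theta,h^{(l)}\rangle|\le1/4$ on $\Theta$.

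This can be done one index at a time. Consider the leading minors of $(h^{(l)}_k)_{l,k>j}$. By compactness the previous minor is bounded away from zero. For large $t_l$, the entry $h_l^{(l)}$ dominates the earlier entries of its row, so the next minor is non-zero. The whole row is also as small as we please.

It follows that there are $c,\delta>0$ with the following property. If, for $j\le l\le d$, the vector $\gamma^{(l)}$ is within distance $\delta$ of $\mathcal K_{t_l}$ and has $\gamma^{(l)}_j=\mathbf 1\{l=j\}$, then
\begin{equation}\label{eq:nonlattice}
\sum_{l=j}^d\|\langle\theta,\gamma^{(l)}\rangle\|^2\ge c|\theta|^2\qquad(\theta\in\Theta).
\end{equation}
Indeed, write $\theta=(\theta_j,\theta')$. For $l>j$ the inner products have modulus at most $1/2$, so these terms sum to at least $c|\theta'|^2$ by linear independence. For $l=j$ we have $\|\langle\theta,\gamma^{(j)}\rangle\|\ge|\theta_j|-C|\theta'|$.

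\medskip\noindent\emph{Step 3: linearising the counts.} Choose $A$ so large that, with probability at least $1-\tau$, some $a\le A$ has $1\in B_a$ and $D_a>t_d$. Condition on an outcome of $\F_A$ for which this happens, and fix such an $a$. All estimates below are uniform in this outcome.

Let $W\subseteq[n]\setminus[A]$ have size $\lfloor\varepsilon n\rfloor$, where $\varepsilon\in(0,1)$ will be chosen shortly. For each $j$-set $S\subseteq W$, call $\zeta_S=\xi_{S\cup\{1,a\}}$ a \emph{free} variable. Let $\mathcal G$ be generated by all positions and all the other variables $\xi_\alpha$. Given $\mathcal G$, the $\zeta_S$ are independent Bernoulli variables with means in $[\kappa,1-\kappa]$. Write $\Delta_S$ for the change when $\zeta_S$ is switched from $0$ to $1$.

An indicator $I(b,s)$ can depend on $\zeta_S$ only if $S\subseteq s$ and $a\in s\cup\{b\}$. In that case $b\le A$. Consequently $T_k$ does not depend on the free variables for $k<j$, and $T_j$ is affine in them. For $S\ne S'$ we have $|\Delta_S\Delta_{S'}T_k|\le Cn^{k-|S\cup S'|}$. The Hoeffding decomposition given $\mathcal G$ reads
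\[
T=\EE[T\mid\mathcal G]+\sum_S\big(\zeta_S-\EE[\zeta_S\mid\mathcal G]\big)\,\EE[\Delta_ST\mid\mathcal G]+Q,
\]
where $Q_k=0$ for $k\le j$. For $k>j$,
\[
\EE Q_k^2\le\sum_{S\ne S'}\sup|\Delta_S\Delta_{S'}T_k|^2\le C\sum_{u=j+1}^{2j}(\varepsilon n)^un^{2(k-u)}\le C\varepsilon^2n^{2k-j-1},
\]
with $C$ independent of $\varepsilon$. By Lemma \ref{lem:tv}(2), after rescaling the coordinates, deleting $Q$ from $T^\circ$ changes its law by at most $C\varepsilon/\eta$. Fix $\varepsilon$ so that this is at most $\tau$.

Divide coordinate $k\ge j$ by $-\binom n{k-j}$, and discard the independent noise $U$, which can only decrease distances. Given $\mathcal G$, we are left with a translate of a vector distributed as
\[
\Xi=\sum_S\zeta_S\gamma_S+\eta n^{(j-1)/2}(0,Z_{j+1},\dots,Z_d),\qquad\gamma_{S,k}=-\binom n{k-j}^{-1}\EE[\Delta_ST_k\mid\mathcal G].
\]
This vector lies in $\ZZ\times\RR^{d-j}$. The shift $v$ becomes a vector $w\in\ZZ\times\RR^{d-j}$ with $|w|=o(n^{j/2})$.

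\medskip\noindent\emph{Step 4: identifying the steps.} Let $B_S$ be the set of $i$ with $1<i<a$ for which $S\cup\{a,i\}$ is a simplex. Say that $S$ has \emph{type} $t$ if all proper faces of $S\cup\{1,a\}$ are simplices and $|B_S|=t$. This does not involve the free variables. Each type $t\le t_d$ has probability at least $c$, and disjoint sets have independent types. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $cn^j$ sets of each type $t_l$.

Let $S$ have type $t$. The indicators $I(b,s)$ with $s\cap[A]\neq\varnothing$ contribute $O(n^{k-j-1})$ to $\Delta_ST_k$, and nothing if $k=j$. The remaining contributions come from $I^+(a,s)$ with $S\subseteq s\subseteq[n]\setminus[A]$. Condition on the positions and non-free variables inside $[A]\cup S$. Then $-\Delta_SI^+(a,s)$ is an indicator with mean
\[
h_{S,k}=\int_{\Omega^{k-j}}\psi(y)\prod_{i\in B_S}(1-\psi_i(y))\,dy.
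\]
Here $y$ lists the positions of $s\setminus S$. The function $\psi$ is the product of the kernel over the subsets of $s\cup\{1,a\}$ that meet $s\setminus S$. The function $\psi_i$ is the product over the subsets of $s\cup\{a,i\}$ that contain $i$ and meet $s\setminus S$.

For $k=j$ these products are empty, and $\gamma_{S,j}=h_{S,j}=\mathbf 1\{t=0\}$ exactly. For $k>j$ they lie in $[\kappa,1-\kappa]$. As in \eqref{eq:dom}, adding a point to $y$ multiplies $1-\psi_i$ by at least $1+\kappa^2$. Hence $h_S$ satisfies \eqref{eq:K}.

The indicators for $s$ and $s'$ are conditionally independent when $s\cap s'=S$. A second moment bound and Jensen's inequality give $\EE[|\gamma_S-h_S|^2;\ S\text{ has type }t]=O(1/n)$. So, with probability $1-o(1)$, for each $l$ there are at least $cn^j$ sets $S$ of type $t_l$ with $\gamma_S$ within distance $\delta$ of $\mathcal K_{t_l}$. This event belongs to $\mathcal G$, and we now condition on $\mathcal G$ and assume that it holds.

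\medskip\noindent\emph{Step 5: Fourier inversion.} We have $|\EE\, e(x\zeta_S)|\le e^{-c\|x\|^2}$. Group the sets from Step 4 into $cn^j$ tuples, each containing one set of every type $t_l$, with no set used twice. By \eqref{eq:nonlattice},
\[
|\EE\, e(\langle\theta,\Xi\rangle)|\le e^{-cn^j|\theta|^2}\qquad(\theta\in\Theta).
\]
On the rest of $[-\frac12,\frac12]\times\RR^{d-j}$ this transform vanishes, because of $Z$. Hence the density $g$ of $\Xi$ on $\ZZ\times\RR^{d-j}$ satisfies
\[
\sup_x|g(x)-g(x-w)|\le2\pi|w|\int_\Theta|\theta|e^{-cn^j|\theta|^2}d\theta=o\big(n^{-j(d-j+1)/2}\big).
\]
The $\gamma_S$ are bounded. So, by Chebyshev's inequality and tightness of $Z$, the vector $\Xi$ lies with probability at least $1-\tau$ in a cube of side $O(n^{j/2})$. That cube has measure $O(n^{j(d-j+1)/2})$. Therefore $\dtv(\Xi+w,\Xi)\le\tau+o(1)$.

Adding the errors from Steps 1, 3 and 5 gives $\limsup_n\dtv(T+v,T)\le5\tau$. Since $\tau$ was arbitrary, $(\mathrm S_j)$ follows. \qed

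\end{document}
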